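# Stopping Instead of Clipping: Gaussian Sample Complexity for Stochastic Gradient Descent with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient noise has only finitely many moments, averaged stochastic gradient descent (ASGD) with a prescribed horizon needs a number of steps polynomial in $1/\delta$ to reach accuracy $\varepsilon$ with probability $1-\delta$. This is the usual argument for gradient clipping. We show that the obstruction disappears once the run may choose its own length. For nonlinear, strongly monotone problems with finite noise variance, we stop plain ASGD by a rule that looks only at the sample covariance of its batch means. For all small $\varepsilon$ and *every* $\delta\in(0,1/2]$, the ordinary average is then $\varepsilon$-accurate with probability at least $1-\delta$. The expected number of steps is within any prescribed factor greater than one of the number that an exactly Gaussian efficient estimator would need. As $\varepsilon,\delta\to0$, no algorithm achieves a smaller constant. The proof rests on a finite-sample inequality showing that the polynomial part of the tail of ASGD lies on an observable event. For noise with only $q\in(1,2]$ moments, a second rule attains the minimax order without asymptotics.

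**Keywords:** Stochastic gradient descent, heavy-tailed noise, sample complexity, stopping rule, self-normalization.

## 1. Introduction

Stochastic gradient descent (SGD) finds the minimizer $\theta^\star$ of a function, or the root of a vector field, from a stream of noisy evaluations (Robbins and Monro, 1951). Averaging the iterates makes it statistically efficient. After $T$ steps the error is approximately $N(0,\Sigma/T)$, where $\Sigma$ is the optimal sandwich covariance (Ruppert, 1988; Polyak and Juditsky, 1992).

A user wants to know how long one run must last for its output to satisfy
$$\mathbb P(\|\hat\theta-\theta^\star\|>\varepsilon)\le\delta. \tag{1}$$
If the normal approximation were exact, the answer would be
$$T_G(\varepsilon,\delta)=\frac{Q_\delta(\Sigma)}{\varepsilon^2}\le\frac{\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\log(1/\delta)}\big)^2}{\varepsilon^2}, \tag{2}$$
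where $Q_\delta(\Sigma)$ is the $(1-\delta)$-quantile of $\|N(0,\Sigma)\|^2$. With light-tailed noise, logarithmic dependence on $1/\delta$ is well established (Rakhlin et al., 2012; Mou et al., 2020).

Heavy tails change the answer. For linear regression with $q>2$ noise moments, Lou, Zhu and Wu (2022) proved a Nagaev type inequality for ASGD. It gives a sample complexity of order
$$\frac{\log(1/\delta)}{\varepsilon^2}+\Big(\frac1{\delta\varepsilon^{q}}\Big)^{1/(q-1)}. \tag{3}$$
They showed that the second term is essentially sharp and concluded that SGD needs a robust modification. Nagaev type bounds have since been extended to nonlinear problems (Li et al., 2025; Suvorikova et al., 2026; Wu, 2026). Further polynomial lower bounds appear in Sadiev et al. (2023) and Fatkhullin et al. (2025).

The standard remedy is to truncate or clip the gradients (Nazin et al., 2019; Gorbunov et al., 2020). For $\mu$-strongly convex problems with noise covariance $\Gamma$, Das et al. (2024) show that clipped SGD needs about
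$$\frac{\operatorname{tr}\Gamma+\sqrt{\|\Gamma\|\operatorname{tr}\Gamma}\,\log(1/\delta)}{\mu^2\varepsilon^2}$$
steps. This is logarithmic in $1/\delta$, but it can greatly exceed (2), and the clipping level must be tuned.

The lower bounds just cited fix the number of steps in advance. A user who does not know $\Sigma$ cannot do that even for Gaussian noise. This leads to the question of this paper: *what is the sample complexity of unmodified ASGD when the decision to stop may depend on the run?*

The answer is (2). We give a stopping time $\tau$ for which the ordinary average satisfies (1) and $\mathbb E\tau/T_G(\varepsilon,\delta)$ is arbitrarily close to one. The accuracy $\varepsilon$ must be small, but the threshold does not depend on $\delta$. Two moments suffice, and the procedure contains no clipping, truncation or median. The large gradients behind (3) still occur, but they inflate the spread of the batch means, and the rule waits until they have been averaged out.

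The form of the rule is classical. It goes back to Chow and Robbins (1965), with versions for stochastic approximation and simulation in Sielken (1973), Glynn and Whitt (1992) and Jones et al. (2006). Batch means were brought to SGD by Chen et al. (2020) and Zhu et al. (2023). Those results keep $\delta$ fixed, and then the second term of (3) is negligible. Zhu et al. (2024) treat shrinking $\delta$ with parallel runs and more than four moments. Blanchet et al. (2026) obtain self-normalized limit laws beyond finite variance. Aolaritei et al. (2026) construct trajectory-adaptive stopping rules for strongly convex SGD.

It is also known that self-normalization can produce exponential tails without exponential moments. See Shao (1997) and Wang and Ramdas (2023) for independent data, de la Peña (1999) for conditionally symmetric martingales, and Chen et al. (2016) for weakly dependent sequences. We know of no earlier result that attains (2) for unmodified SGD at all confidence levels under a polynomial moment condition.

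**Contribution.** Theorem 2 gives the Gaussian sample complexity, uniformly in $\delta$, for a rule that takes no problem parameter as input. Proposition 9 shows that, as $\delta\to0$, its constant is locally optimal among all algorithms. The main tool is Theorem 4, a time-uniform inequality for nonlinear ASGD that has a Gaussian exponent and no polynomial term. Theorem 6 gives a non-asymptotic counterpart that covers infinite variance.

**Organization.** Section 2 describes the setting. Section 3 states the results and explains the method. Section 4 gives lower bounds, Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the Loewner order, and $\ell=\log(1/\delta)$. The number $z_\delta$ is defined by $\mathbb P(|N(0,1)|>z_\delta)=\delta$, so that $z_\delta^2\sim2\ell$ as $\delta\to0$. The quadratic Wasserstein distance is $\mathcal W_2$. The constants $c$ and $C$ may change from line to line.

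### 2.2 Stochastic approximation setting

Let $\xi_1,\xi_2,\dots$ be i.i.d. and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. From a deterministic $\theta_0\in\mathbb R^p$, run
$$\theta_t=\theta_{t-1}-\eta_t\,g(\theta_{t-1},\xi_t),\qquad t\ge1 .$$
Let $h(\theta)=\mathbb Eg(\theta,\xi)$ and let $h(\theta^\star)=0$. Write $\Delta_t=\theta_t-\theta^\star$ and $\zeta_t=g(\theta^\star,\xi_t)$.

After a burn-in of $t_0$ steps, group the iterates into batches of length $m$ and define
$$B_j=\frac1m\sum_{t=t_0+(j-1)m}^{t_0+jm-1}\theta_t,\qquad \bar\theta_k=\frac1k\sum_{j=1}^kB_j,\qquad \hat\Sigma_k=\frac mk\sum_{j=1}^k(B_j-\bar\theta_k)(B_j-\bar\theta_k)^\top .$$
Thus $\bar\theta_k$ is the plain average of the first $km$ iterates after burn-in. The batches serve only for monitoring, and each update uses one observation. We take $t_0=m$ except in Theorem 6.

### 2.3 Assumptions

**Assumption 1** We have $\|\Delta_0\|\le D$, and $(\theta-\theta^\star)^\top h(\theta)\ge\mu\|\theta-\theta^\star\|^2$ for all $\theta$, where $\mu>0$.

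**Assumption 2** For some $q\in(1,2]$ and $\sigma,L>0$, and all $\theta$,
$$\mathbb E\|\zeta_1\|^q\le\sigma^q,\qquad \mathbb E\|g(\theta,\xi)-g(\theta^\star,\xi)\|^q\le L^q\|\theta-\theta^\star\|^q .$$

**Assumption 3** There is a matrix $H$ such that $\|h(\theta)-H(\theta-\theta^\star)\|\le L'\|\theta-\theta^\star\|^2$ for all $\theta$.

These assumptions imply $\mu\le L$, $\|H\|\le L$ and $\|H^{-1}\|\le1/\mu$. When $q=2$, put $\Sigma=H^{-1}\operatorname{Cov}(\zeta_1)H^{-\top}$.

A family $\mathcal P$ of problems on $\mathbb R^p$ is *admissible* if Assumptions 1–3 hold with $q=2$ and common constants, and $\|\zeta_1\|^2$ is uniformly integrable over $\mathcal P$.

**Remark 1** Uniform integrability is automatic for a single problem, and for a family with a common bound on a moment of order greater than two. The field $h$ need not be a gradient. Linear regression is covered if the design has four moments and a nonsingular second moment matrix, and the errors are centered, independent of the design and of finite variance. No mini-batching is required.

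## 3. Main Results

### 3.1 Gaussian sample complexity

Fix $\eta_0\ge0$, $\alpha\in(1/2,1)$, $\nu\in(1,2)$ and a tolerance $\gamma>0$. Given $\varepsilon<1$, set
$$\eta_t=\max\{\eta_0t^{-\alpha},\varepsilon^\nu\},\qquad m=\Big\lceil\frac1{\varepsilon^2\log(1/\varepsilon)}\Big\rceil. \tag{4}$$
This is a constant step size if $\eta_0=0$, and polynomial decay with a floor otherwise. The run stops after $\tau=(K+1)m$ steps and returns $\bar\theta_K$, where
$$K=\min\big\{k\ge1:\ km\varepsilon^2\ge(1+\gamma)\,Q_\delta(\hat\Sigma_k+\gamma I)\big\}. \tag{5}$$

**Theorem 2 (Gaussian sample complexity)** Let $\mathcal P$ be admissible and put $N=(1+\gamma)Q_\delta(\Sigma+\gamma I)/\varepsilon^2$.

(a) There is $\varepsilon_0>0$ such that, for every problem in $\mathcal P$, every $\varepsilon\le\varepsilon_0$ and every $\delta\in(0,1/2]$,
$$\mathbb P(\|\bar\theta_K-\theta^\star\|>\varepsilon)\le\delta .$$

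(b) As $\varepsilon\to0$,
$$\sup_{\mathcal P}\ \sup_{0<\delta\le1/2}\ \mathbb E\Big(\frac\tau N-1\Big)^2\to0 .$$

**Remark 3** If $\Sigma$ is nonsingular, then for all $\delta$,
$$T_G\le N\le(1+\gamma)\big(1+\gamma/\lambda_{\min}(\Sigma)\big)T_G .$$
Hence $\lim_{\gamma\to0}\limsup_{\varepsilon\to0}\sup_\delta|\mathbb E\tau/T_G-1|=0$. One may also fix a small $\varepsilon$ and let $\delta\to0$. Then $\mathbb E\tau$ grows like $\log(1/\delta)$, while (3) grows like a power of $1/\delta$. The threshold $\varepsilon_0$ must depend on $\mathcal P$, because no procedure satisfies (1) for all laws with finite variance (Bahadur and Savage, 1956).

The next theorem holds for general step sizes. For a unit vector $\omega$, let $\sigma_\omega^2=\omega^\top\Sigma\omega$ and
$$w_m(\omega)=4\sigma_\omega\,\mathcal W_2\Big(m^{-1/2}\sum_{t=1}^m\omega^\top H^{-1}\zeta_t,\ N(0,\sigma_\omega^2)\Big).$$
This quantity is at most $6\sigma_\omega^2$, and it tends to zero as $m\to\infty$.

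**Theorem 4 (Self-normalized tail bound)** Let Assumptions 1–3 hold with $q=2$. Let $(\eta_t)$ be nonincreasing with limit $\eta_\infty$, and suppose that
$$\eta_m\le\frac\mu{2L^2},\qquad \mu m\eta_\infty\ge3,\qquad \eta_t\le2\eta_{t+m}\ \text{ for } t\ge m. \tag{6}$$
Put
$$b=C\Big(1+\frac{\mathbb E\|\Delta_m\|^2}{\eta_m}\Big)\Big(\frac1{m\sqrt{\eta_\infty}}+\eta_m\Big),$$
where $C$ is a suitable constant depending only on $\mu,\sigma,L,L'$. Then for every unit vector $\omega$ and all real $n\ge1$, $x>b$ and $v\ge0$,
$$\mathbb P\Big(\exists k\ge n:\ \omega^\top(\bar\theta_k-\theta^\star)\ge x,\ \ \omega^\top\hat\Sigma_k\omega\le v\Big)\le\exp\Big(-\frac{nm\,(x-b)^2}{2\{v+w_m(\omega)+mx^2\}}\Big). \tag{7}$$

**Remark 5** For $b\ll x\ll m^{-1/2}$ and $T=nm$, the exponent is about $-Tx^2/(2v)$. A Nagaev inequality has an additional term $T^{1-q}x^{-q}$. Inequality (7) places that term entirely on the event that the observed variance is large. The corrections $b$ and $w_m(\omega)$ depend neither on $n$ nor on the confidence level.

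If the constants in the assumptions are known and only the order matters, a simpler rule works for all $\varepsilon$, even with infinite variance.

**Theorem 6 (Any moment above one)** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Put $s=\varepsilon/200$ and
$$\eta_t\equiv\eta=\Big(\frac\mu4\min\{L^{-q},(s/\sigma)^q\}\Big)^{1/(q-1)},\qquad m=\Big\lceil\frac3{\mu\eta}\Big\rceil,\qquad t_0=m\lceil2\log(1+D/s)\rceil .$$
Let $K$ be the first $k\ge4\log(2/\delta)$ for which $k^{-1}\sum_{j\le k}\|B_j-\bar\theta_k\|\le\varepsilon/4$. Then $\mathbb P(\|\bar\theta_K-\theta^\star\|>\varepsilon)\le\delta$, and
$$\mathbb E(t_0+Km)\le C_q\Big(\frac L\mu+\frac\sigma{\mu\varepsilon}\Big)^{q/(q-1)}\Big(\log\frac2\delta+\log\Big(1+\frac D\varepsilon\Big)\Big),$$
where $C_q$ depends only on $q$.

### 3.2 Technical overview and proof sketch for main results

For conditionally symmetric variables $y_j$, the product $\prod_j\exp(\lambda y_j-\lambda^2y_j^2/2)$ is a supermartingale (de la Peña, 1999). Batch means of SGD are neither symmetric nor centered. Their conditional bias depends on the iterate at the start of the batch, and that iterate is itself heavy-tailed. Discarding the event that it is large would bring back a polynomial term.

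We first describe this dependence. Set $\mathcal G_j=\mathcal F_{jm}$ and
$$Y_j=\sqrt m(B_j-\theta^\star),\qquad W_j=-\frac1{\sqrt m}\sum_{t=jm+1}^{(j+1)m}H^{-1}\zeta_t,\qquad R_j=Y_j-W_j,\qquad V_j=\frac{\mu\|\Delta_{jm}\|^2}{2\sigma^2\eta_{jm}} .$$
The vector $W_j$ is independent of $\mathcal G_j$, is centered, and has covariance $\Sigma$.

**Lemma 7** Under the conditions of Theorem 4, let $b_0=C\{(m\sqrt{\eta_\infty})^{-1}+\eta_m\}$ and $\Lambda^2=\mathbb E[\|\zeta_1\|^2\min(1,\eta_m^2\|\zeta_1\|^2)]$. Then for all $j\ge1$,
$$\mathbb E(V_{j+1}\mid\mathcal G_j)\le2+V_j/4, \tag{8}$$
$$\mathbb E(\|R_j\|\mid\mathcal G_j)\le\sqrt m\,b_0(1+V_j), \tag{9}$$
$$\mathbb E(\|R_j\|^2\mid\mathcal G_j)\le C(mb_0^2+\Lambda^2)(1+V_j). \tag{10}$$

The factors of a self-normalized product are *bounded*. For bounded factors, the first-moment inequality (8) is enough to absorb the heavy-tailed state into an exponential bound.

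**Lemma 8** Let $V_j\ge0$ be any sequence adapted to a filtration $(\mathcal G_j)$ that satisfies (8) and $\mathbb EV_1<\infty$.

(a) Suppose that $\varphi_j\in[0,2]$ is $\mathcal G_{j+1}$-measurable and that $\mathbb E(\varphi_j\mid\mathcal G_j)\le1+a(1+V_j)$, where $a\ge0$. Then for every $u$,
$$\mathbb P\Big(\exists k\ge1:\ \prod_{j\le k}\varphi_j\ge e^{u+9ak}\Big)\le(1+2a\,\mathbb EV_1)e^{-u}.$$

(b) Suppose that $J\ge1$ is a stopping time, in the sense that $\{J\ge j\}\in\mathcal G_j$ for all $j$. Then
$$\mathbb E\sum_{j\le J}(1+V_j)\le4\,\mathbb EJ+2\,\mathbb EV_1 .$$

Part (a) gives Theorem 4. We apply it to a monotone version of $u\mapsto\exp(u-u^2/2)$, in the spirit of the influence functions of Catoni (2012). Monotonicity lets us center the variance at the observable $\bar\theta_k$. This function appears only in the proof.

Part (b) and (10) show that $\tau/N\to1$. For small $\delta$, Theorem 2(a) then follows by applying (7) on $O(\log(1/\delta))$ geometric ranges of $K$. For $\delta$ bounded away from zero, a central limit theorem suffices.

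## 4. Tightness of the Upper Bound

### 4.1 The horizon must be random

The obstruction found by Lou, Zhu and Wu (2022) applies to the same iterates when $K$ is fixed. Take $g(\theta,\xi)=\theta-\xi$, $\theta_0=0$ and $\eta_0\le1$, with Student noise on $\kappa>2$ degrees of freedom. For small $\varepsilon$, after $T$ steps we have $\bar\theta_k=\sum_{t\le T}c_t\xi_t$ with $c_t\ge0$ and $\sum_tc_t\ge1/2$. The inequalities of Lévy and Hölder give
$$\mathbb P(|\bar\theta_k|>\varepsilon)\ge\tfrac12\,\mathbb P\big(\max_tc_t|\xi_t|>\varepsilon\big)\ge c\min\{1,T^{1-\kappa}\varepsilon^{-\kappa}\}.$$
So the gain in Theorem 2 comes from the stopping rule.

### 4.2 No algorithm is faster

For a bounded centered function $\phi$ with $\|\phi\|_\infty<1$, let $\mathbb P_\phi$ be the law under which each $\xi_t$ has density $1+\phi$ relative to its original law.

**Proposition 9** Fix a problem that satisfies Assumptions 1–3 with $q=2$ and $\Sigma\ne0$. Suppose also that $h$ is $\mu$-strongly monotone and that $\theta\mapsto g(\theta,\xi)$ is $L$-Lipschitz into $L^2$. Consider any sequential procedure that observes $\xi_1,\dots,\xi_\tau$ and satisfies (1), for the corresponding root, under every $\mathbb P_\phi$ with $\|\phi\|_\infty\le\sqrt\varepsilon$. Then, under the original law,
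$$\liminf_{\varepsilon,\delta\to0}\ \frac{\mathbb E\tau}{T_G(\varepsilon,\delta)}\ge1 .$$

The procedure may clip, store all the data and know the original problem. For linear regression the perturbed problems form an admissible family, so rule (5) is one of the competitors.

The leading term of Theorem 6 is also of optimal order, by the two-point example of Devroye et al. (2016). Let $g=\mu\theta-\xi$ and $\pi=(6\mu\varepsilon/\sigma)^{q/(q-1)}\le1/2$. Compare $\xi\equiv0$ with the law that equals $3\mu\varepsilon/\pi$ with probability $\pi$ and is zero otherwise. The two roots are $0$ and $3\varepsilon$. Let $\delta\le1/4$ and $n=\lceil4\mathbb E\tau\rceil$, computed under the first law. Correctness under both laws forces $\delta\ge(1-\pi)^n/2$. Hence $\mathbb E\tau\ge c\ell/\pi$.

### 4.3 The floor on the step size is needed

**Proposition 10** Let $g(\theta,\xi)=\beta(\theta-\theta^\star)-\xi$ with standard normal $\xi$, let $\theta_0=0$, and let $\eta_t=\eta_0t^{-\alpha}$ with $\eta_0\in(0,1]$. Suppose that a stopping time $\tau\ge1$ and an output are computed from the iterates. Suppose that they satisfy (1) for both $(\beta,\theta^\star)=(1,0)$ and $(\beta,\theta^\star)=(\beta_0,3\varepsilon)$, where $\beta_0\in(0,1]$ and $\delta\le1/16$. Then in the first problem
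$$\mathbb E\tau\ge c\min\big\{\ell^{1/(1-\alpha)},\ \ell/(\beta_0\varepsilon)^2\big\},$$
where $c$ depends only on $\alpha$ and $\eta_0$.

Without the floor, therefore, no rule based on the iterates adapts to the curvature when $\ell\gg\varepsilon^{2-2/\alpha}$. Conversely, if $\ell\ll\varepsilon^{2-\nu/\alpha}$, rule (5) stops before the floor is reached, with probability tending to one. The two exponents meet as $\nu\to2$.

## 5. Proofs

### 5.1 Some useful lemmas

**Lemma 11** On positive semidefinite matrices, $Q_\delta$ is positively homogeneous and nondecreasing. Moreover,
$$\|A\|z_\delta^2\le Q_\delta(A)\le\big(\sqrt{\operatorname{tr}A}+\sqrt{2\|A\|\ell}\big)^2 .$$

**Proof** The variable $\|N(0,A)\|^2$ has the law of $\sum_i\lambda_i(A)G_i^2$, with independent standard normal $G_i$. Ordered eigenvalues are monotone in $A$. This gives everything except the upper bound, which is Gaussian concentration. ∎

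**Lemma 12** The function $\psi(u)=\exp\{\frac12-\frac12(1-u)_+^2\}$ is nondecreasing and 1-Lipschitz, and $e^{u-u^2/2}\le\psi(u)\le2$. If $W$ and $Z$ are centered with common variance $s^2$ and $Z$ is symmetric, then
$$\mathbb E\psi(\lambda W)\le1+2\lambda^2s\,\{\mathbb E(W-Z)^2\}^{1/2}.$$

**Proof** We have $\psi'(u)=\sqrt e\,(1-u)_+e^{-(1-u)_+^2/2}\in[0,1]$. Also $\psi(u)=e^{u-u^2/2}$ for $u\le1$ and $\psi(u)=\sqrt e$ for $u\ge1$. This proves the first claims.

For $|u|\le1$, we have $\psi(u)+\psi(-u)=2e^{-u^2/2}\cosh u\le2$. For $|u|\ge1$, the same sum is at most $\sqrt e+e^{-3/2}<2$. Hence $\mathbb E\psi(\lambda Z)\le1$.

Let $f(u)=\psi(u)-u$. Since $f'(0)=0$ and $f'$ is $\sqrt e$-Lipschitz, we have $|f(u)-f(u')|\le|u-u'|(|u|+|u'|)$. Finally,
$$\mathbb E\psi(\lambda W)-\mathbb E\psi(\lambda Z)=\mathbb E\{f(\lambda W)-f(\lambda Z)\},$$
and the Cauchy–Schwarz inequality completes the proof. ∎

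### 5.2 Proof of Lemma 7

Write $g_t=g(\theta_{t-1},\xi_t)$. By Assumption 2, $\mathbb E(\|g_t\|^2\mid\mathcal F_{t-1})\le2\sigma^2+2L^2\|\Delta_{t-1}\|^2$. If $\eta_t\le\mu/(2L^2)$, Assumption 1 therefore gives
$$\mathbb E(\|\Delta_t\|^2\mid\mathcal F_{t-1})\le(1-\mu\eta_t)\|\Delta_{t-1}\|^2+2\sigma^2\eta_t^2 .$$
By induction, if $\eta_n\le\mu/(2L^2)$ and $t\ge n$, then
$$\mathbb E(\|\Delta_t\|^2\mid\mathcal F_n)\le e^{-\mu\eta_\infty(t-n)}\|\Delta_n\|^2+2\sigma^2\eta_n/\mu. \tag{11}$$
Together with (6), this gives $\mathbb E(V_{j+1}\mid\mathcal G_j)\le2(e^{-3}V_j+1)$, which implies (8).

Fix $j$ and put $n=jm$. Sums below run over $n<t\le n+m$, and $|X|_2$ denotes $\mathbb E(\|X\|^2\mid\mathcal G_j)^{1/2}$. By (11), for all $t\ge n$,
$$|\Delta_t|_2\le A:=\{2\sigma^2\eta_n(1+V_j)/\mu\}^{1/2}.$$
Let $r(x)=h(\theta^\star+x)-Hx$, and let $e_t=g_t-\zeta_t-h(\theta_{t-1})$, which is a martingale difference. The recursion yields
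$$\sqrt m\,HR_j=\sum\frac{\Delta_{t-1}-\Delta_t}{\eta_t}-\sum e_t-\sum r(\Delta_{t-1}). \tag{12}$$

Since $1/\eta_t$ is nondecreasing, summation by parts bounds the $|\cdot|_2$ norm of the first sum by $2A/\eta_{n+m}$. The norm of the second is at most $LA\sqrt m$. By (6),
$$\frac A{\eta_{n+m}}+A\sqrt m\le C\Big(\frac1{\sqrt{\eta_\infty}}+m\eta_m\Big)\sqrt{1+V_j}. \tag{13}$$
The third sum has conditional first moment at most $L'mA^2\le Cm\eta_m(1+V_j)$. This proves (9).

For (10) we need the second moment of the third sum, although $\Delta_t$ may have only two moments. Put $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $U(x)=\langle x\rangle-1$. Then $0\le U(x)\le\|x\|$, and
$$\|r(x)\|\le\min\{L'\|x\|^2,\,2L\|x\|\}\le C\|x\|^2/\langle x\rangle .$$
Concavity of the square root and the Lipschitz property of $U$ give
$$U(x+y)-U(x)-\frac{x^\top y}{\langle x\rangle}\le2\min\Big\{\frac{\|y\|^2}{\langle x\rangle},\|y\|\Big\}.$$
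Take $x=\Delta_{t-1}$ and $y=-\eta_tg_t$. With $u_t=\min\{\eta_t\|g_t\|^2/\langle\Delta_{t-1}\rangle,\ \|g_t\|\}$, Assumption 1 gives
$$\mu\frac{\|\Delta_{t-1}\|^2}{\langle\Delta_{t-1}\rangle}\le\frac{U(\Delta_{t-1})-U(\Delta_t)}{\eta_t}-\frac{\Delta_{t-1}^\top\{g_t-h(\theta_{t-1})\}}{\langle\Delta_{t-1}\rangle}+2u_t .$$
We sum this over the batch and bound the three terms in $|\cdot|_2$.

The first contributes at most $2A/\eta_{n+m}$, as before. The second is a martingale difference with conditional variance at most $C\|\Delta_{t-1}\|^2$, so it contributes at most $CA\sqrt m$.

For the third, $\mathbb E(u_t\mid\mathcal F_{t-1})\le C\eta_m(1+\|\Delta_{t-1}\|)$. Also, the map $y\mapsto\min(\eta_my^2,y)$ is 2-Lipschitz on $[0,\infty)$, so
$$u_t\le\min(\eta_m\|\zeta_t\|^2,\|\zeta_t\|)+2\|g_t-\zeta_t\|,\qquad |u_t|_2\le\Lambda+2LA .$$
Splitting $\sum u_t$ into its predictable and martingale parts gives
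$$\Big|\sum u_t\Big|_2\le Cm\eta_m(1+A)+\sqrt m(\Lambda+2LA).$$
Since $A\le C\sqrt{1+V_j}$, these estimates and (13) give
$$\Big|\sum r(\Delta_{t-1})\Big|_2\le C(mb_0+\sqrt m\,\Lambda)\sqrt{1+V_j}.$$
Substituting in (12) proves (10). ∎

### 5.3 Proof of Lemma 8

(a) Since $\varphi_j\le2$,
$$\mathbb E\{\varphi_j(1+2aV_{j+1})\mid\mathcal G_j\}\le1+a(1+V_j)+4a(2+V_j/4)=1+9a+2aV_j\le e^{9a}(1+2aV_j).$$
Thus $e^{-9ak}(1+2aV_{k+1})\prod_{j\le k}\varphi_j$, $k\ge0$, is a nonnegative supermartingale with initial mean $1+2a\mathbb EV_1$. Ville's maximal inequality gives the claim.

(b) By monotone convergence we may assume that $J$ is bounded. Then $S=\mathbb E\sum_{j\le J}V_j$ is finite, and
$$S\le\mathbb EV_1+\mathbb E\sum_{j\le J}V_{j+1}\le\mathbb EV_1+2\,\mathbb EJ+S/4 .$$
Solving for $S$ proves the claim. ∎

### 5.4 Proof of Theorem 4

Choose the constant in $b$ so that $b\ge(9+2\mathbb EV_1)b_0$. Write $w=w_m(\omega)$ and $y_j=\omega^\top Y_j$, and put
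$$\lambda=\frac{\sqrt m(x-b)}{v+w+mx^2},\qquad E=\frac{m(x-b)^2}{2(v+w+mx^2)},\qquad a=\lambda\sqrt m\,b_0 .$$
Apply Lemma 12 to an optimal coupling of $\omega^\top W_j$ with $N(0,\sigma_\omega^2)$. With (9) and the Lipschitz property of $\psi$, this gives
$$\mathbb E\{\psi(\lambda y_j)\mid\mathcal G_j\}\le1+\lambda^2w/2+a(1+V_j).$$
So $\varphi_j=e^{-\lambda^2w/2}\psi(\lambda y_j)$ satisfies the hypothesis of Lemma 8(a).

Suppose that the event in (7) occurs at $k$. The mean $\bar y$ of $y_1,\dots,y_k$ is then at least $\sqrt m\,x$. The shifted values $y_j'=y_j-\bar y+\sqrt m\,x$ satisfy $y_j'\le y_j$. They have mean $\sqrt m\,x$ and mean square at most $v+mx^2$. Since $\psi$ is nondecreasing and $\psi(u)\ge e^{u-u^2/2}$,
$$\sum_{j\le k}\log\varphi_j\ge k\Big\{\lambda\sqrt m\,x-\frac{\lambda^2}2(v+w+mx^2)\Big\}=k(E+\lambda\sqrt m\,b)\ge nE+2a\,\mathbb EV_1+9ak .$$
Lemma 8(a) with $u=nE+2a\mathbb EV_1$ bounds the probability by $e^{-nE}$. ∎

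### 5.5 Proof of Theorem 2

It suffices to consider an arbitrary sequence of problems in $\mathcal P$, levels $\delta\in(0,1/2]$ and accuracies $\varepsilon\to0$. We show that (b) holds along it, and that the inequality in (a) holds eventually along a subsequence. Constants may now depend on $\mathcal P,p,\gamma,\eta_0,\alpha,\nu$, but not on $\varepsilon$ or $\delta$.

**Step 1: the small quantities.** For the choice (4) we have $\eta_\infty=\varepsilon^\nu$, and (6) holds eventually. Only a bounded number of steps exceed $\mu/(2L^2)$, so (11) gives $\sup_t\mathbb E\|\Delta_t\|^2\le C$. Applying (11) again from $n=\lceil m/2\rceil$,
$$\mathbb E\|\Delta_m\|^2\le Ce^{-\mu\varepsilon^\nu\lfloor m/2\rfloor}+4\sigma^2\eta_m/\mu .$$
The first term is $o(\varepsilon^\nu)$. Hence $\mathbb EV_1\le3$ eventually. Since $1<\nu<2$ and $\alpha>1/2$,
$$b_0+b=o(\varepsilon),\qquad m\varepsilon^2\to0. \tag{14}$$

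Uniform integrability gives $\Lambda\to0$. It also gives $\varpi:=\mathcal W_2(W_1,N(0,\Sigma))\to0$. Indeed, along any subsequence on which $\Sigma$ converges, the Lindeberg–Feller theorem applies and the second moments converge. In particular, $\sup_\omega w_m(\omega)\to0$.

Using independent auxiliary randomness for each batch, construct $Z_j\sim N(0,\Sigma)$ with $\mathbb E\|W_j-Z_j\|^2=\varpi^2$. Enlarge $\mathcal G_{j+1}$ to include the randomness of batches $1,\dots,j$. Then $(W_j,Z_j)$ is independent of $\mathcal G_j$, and Lemma 7 is unaffected. By (10) and (14),
$$\mathbb E(\|Y_j-Z_j\|^2\mid\mathcal G_j)\le o(1)(1+V_j), \tag{15}$$
where $o(1)$ is deterministic and does not depend on $j$.

Put $k_*=N/m$ and $\rho_k=Q_\delta(\hat\Sigma_k+\gamma I)/Q_\delta(\Sigma+\gamma I)$. Then $K=\min\{k:k\ge k_*\rho_k\}$. By Lemma 11, $k_*\ge\gamma z_{1/2}^2/(m\varepsilon^2)\to\infty$, and
$$|\rho_k-1|\le\frac{\|\hat\Sigma_k-\Sigma\|}\gamma,\qquad \rho_k\ge c_0:=\frac\gamma{\gamma+\sigma^2/\mu^2}. \tag{16}$$
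So $K\ge c_0k_*$. The centered sum of squares $k\hat\Sigma_k$ is nondecreasing in $k$, and therefore so is $k\rho_k$.

**Step 2: the covariance at a stopping time.** We claim that, uniformly over bounded stopping times $J\ge c_0k_*$,
$$\mathbb E\big(J\|\hat\Sigma_J-\Sigma\|\big)\le o(1)\,\mathbb EJ. \tag{17}$$
With sums over $j\le J$,
$$J(\hat\Sigma_J-\Sigma)=\sum(Z_jZ_j^\top-\Sigma)+\sum(Y_jY_j^\top-Z_jZ_j^\top)-\frac1J\Big(\sum Y_j\Big)\Big(\sum Y_j\Big)^\top .$$
The first term is a stopped martingale, with expected norm at most $C\sqrt{\mathbb EJ}$.

By (15) and Lemma 8(b), $\mathbb E\sum\|Y_j-Z_j\|^2\le o(1)\mathbb EJ$. Also $\mathbb E\sum\|Z_j\|^2=\operatorname{tr}\Sigma\cdot\mathbb EJ$. By Cauchy–Schwarz, the second term has expected norm $o(1)\mathbb EJ$.

The norm of the third term is at most $2\|\sum Z_j\|^2/(c_0k_*)+2\sum\|Y_j-Z_j\|^2$, whose expectation is $o(1)\mathbb EJ$. This proves (17).

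**Step 3: the running time.** Let $J=\min(K,M)$ for an integer $M\ge c_0k_*$. The rule has not stopped at $J-1$, so
$$(J-1)^2\le k_*(J-1)\rho_{J-1}\le k_*J\rho_J .$$
By (16) and (17), $\mathbb EJ^2\le(1+o(1))k_*\mathbb EJ$. Since $(\mathbb EJ)^2\le\mathbb EJ^2$, letting $M\to\infty$ gives
$$\mathbb EK\le(1+o(1))k_*,\qquad \mathbb EK^2\le(1+o(1))k_*^2 .$$
Fatou's lemma in (17) and the bound $K\ge c_0k_*$ now give $\mathbb E\|\hat\Sigma_K-\Sigma\|\to0$. Since $K\ge k_*\rho_K$, it follows that $\mathbb EK\ge(1-o(1))k_*$. Therefore $\mathbb E(K-k_*)^2=o(k_*^2)$, which proves (b).

For (a), pass to a subsequence on which $\delta\to\delta_\infty$ and $\Sigma\to\Sigma_\infty$.

**Step 4: the case $\delta_\infty=0$.** Fix $a\in(0,1/4)$ such that
$$\frac{(1-2a)^2(1+\gamma)}{1+a}>1+\frac\gamma2 .$$
Fix a finite set $\mathcal N$ of unit vectors such that $\max_{\omega\in\mathcal N}\omega^\top y\ge(1-a)\|y\|$ for all $y$. Eventually $b\le a\varepsilon$ and $w_m(\omega)+m\varepsilon^2\le\gamma$ for all $\omega$.

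Let $n_i=c_0k_*(1+a)^i$ for $i\ge0$. If $n_i\le K<n_{i+1}$, then (5) and Lemma 11 give
$$\|\hat\Sigma_K\|\le v_i:=\frac{n_{i+1}m\varepsilon^2}{(1+\gamma)z_\delta^2}-\gamma .$$
This cannot happen if $v_i<0$. Otherwise, apply (7) to each $\omega\in\mathcal N$, with $n=n_i$, $v=v_i$ and $x=(1-a)\varepsilon$. Since $z_\delta^2\sim2\ell$, eventually, for all $i$,
$$\mathbb P\big(\|\bar\theta_K-\theta^\star\|>\varepsilon,\ n_i\le K<n_{i+1}\big)\le|\mathcal N|\exp\Big(-\frac{(1-2a)^2(1+\gamma)z_\delta^2}{2(1+a)}\Big)\le|\mathcal N|\,\delta^{1+\gamma/2}.$$
At most $C\ell$ of these ranges are needed to cover $[c_0k_*,k_*/\delta^2]$. By Step 3 and Markov's inequality, $\mathbb P(K>k_*/\delta^2)\le2\delta^2$. The failure probability is thus at most $C\ell\delta^{1+\gamma/2}+2\delta^2$, which is eventually below $\delta$.

**Step 5: the case $\delta_\infty>0$.** Here we follow the argument of Anscombe (1952). Now $k_*\le C/(m\varepsilon^2)$. Write
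$$\sum_{j\le K}Y_j=\sum_{j\le\lceil k_*\rceil}Z_j+\Big(\sum_{j\le K}Z_j-\sum_{j\le\lceil k_*\rceil}Z_j\Big)+\sum_{j\le K}(W_j-Z_j)+\sum_{j\le K}R_j .$$
The second and third terms have second moments $\operatorname{tr}\Sigma\cdot\mathbb E|K-\lceil k_*\rceil|$ and $\varpi^2\mathbb EK$. Both are $o(k_*)$. By (9), Lemma 8(b) and (14), the last term has first moment at most
$$C\sqrt m\,b_0k_*\le C(b_0/\varepsilon)\sqrt{k_*}=o(\sqrt{k_*}).$$
Since $K/k_*\to1$ in probability, $\sqrt N(\bar\theta_K-\theta^\star)$ converges in law to $N(0,\Sigma_\infty)$. Put $A=\Sigma_\infty+\gamma I$. Then $N\varepsilon^2\to(1+\gamma)Q_{\delta_\infty}(A)$, and so
$$\limsup\mathbb P(\|\bar\theta_K-\theta^\star\|>\varepsilon)\le\mathbb P\big(\|N(0,A)\|^2\ge(1+\gamma)Q_{\delta_\infty}(A)\big)<\delta_\infty .$$
This completes the proof. ∎

### 5.6 Proof of Theorem 6

As in Fatkhullin et al. (2025), we use the following inequality of Rodomanov and Nesterov (2020), valid for $q\in(1,2]$:
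$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}x^\top y+2^{2-q}\|y\|^q .$$
With Assumptions 1 and 2 and the choice of $\eta$, it gives
$$\mathbb E(\|\Delta_t\|^q\mid\mathcal F_{t-1})\le(1-q\mu\eta+2L^q\eta^q)\|\Delta_{t-1}\|^q+2\sigma^q\eta^q\le\Big(1-\frac{\mu\eta}2\Big)\|\Delta_{t-1}\|^q+\frac{\mu\eta}2s^q .$$
In this proof let $\mathcal G_j=\mathcal F_{t_0+(j-1)m}$ and $V_j=\|\Delta_{t_0+(j-1)m}\|^q/s^q$. Since $(1-\mu\eta/2)^m\le1/4$, inequality (8) holds, and the choice of $t_0$ gives $\mathbb EV_1\le2$. Moreover,
$$\mathbb E(\|B_j-\theta^\star\|\mid\mathcal G_j)\le s(1+V_j). \tag{18}$$

Correctness follows from a majority argument of the kind used by Nemirovski and Yudin (1983). Call $j$ bad if $\|B_j-\theta^\star\|>\varepsilon/2$, and set $\varphi_j=1+\mathbf 1\{j\text{ is bad}\}$. By (18), Lemma 8(a) applies with $a=1/100$.

Suppose that $\|\bar\theta_K-\theta^\star\|>\varepsilon$. Every index that is not bad then has $\|B_j-\bar\theta_K\|>\varepsilon/2$. By the stopping condition, at least half of the indices $j\le K$ are bad. Hence
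$$\prod_{j\le K}\varphi_j\ge2^{K/2}\ge e^{K/4+9aK}\ge(2/\delta)\,e^{9aK}.$$
This has probability at most $1.04\,\delta/2<\delta$.

For the running time, let $n=\lceil4\log(2/\delta)\rceil$ and $J=\min(K,M)$ with $M\ge n$. If $J>n$, the stopping condition failed at $J-1$. Since $\sum_{j\le k}\|B_j-\bar\theta_k\|\le2\sum_{j\le k}\|B_j-\theta^\star\|$, we have in all cases
$$(J-n)\,\varepsilon/4\le2\sum_{j\le J}\|B_j-\theta^\star\| .$$
By (18) and Lemma 8(b), $\mathbb EJ-n\le0.16(\mathbb EJ+1)$. Letting $M\to\infty$ gives $\mathbb EK\le2n$. Finally, $m\le C_q\{L/\mu+\sigma/(\mu\varepsilon)\}^{q/(q-1)}$, and the bound follows. ∎

### 5.7 Proof of Proposition 9

We use the tilts of local minimax theory, as in Duchi and Ruan (2021). Fix $a\in(0,1/2)$ and a unit eigenvector $\omega$ for the largest eigenvalue of $\Sigma$. By truncation, choose a bounded function $\phi$ with $\mathbb E\phi=0$, $\mathbb E\phi^2=1$ and
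$$d:=-\mathbb E\{\phi(\xi_1)\,\omega^\top H^{-1}\zeta_1\}\ge(1-a)\|\Sigma\|^{1/2}.$$
For small $|u|$, the mean field under $\mathbb P_{u\phi}$ is Lipschitz and $\mu/2$-strongly monotone. It therefore has a unique root $\theta^u$, and $\|\theta^u-\theta^\star\|=O(|u|)$. Expanding the equation for this root gives $\omega^\top(\theta^u-\theta^\star)=ud+O(u^2)$.

Take $u=(1+a)\varepsilon/d$ and $n=\lfloor2(1-2a)\ell/u^2\rfloor$. Let $\hat\theta$ be the output, and put
$$A_\pm=\{\tau\le n,\ \pm\,\omega^\top(\hat\theta-\theta^\star)\le0\}.$$
For small $\varepsilon$, correctness implies $\mathbb P_{\pm u\phi}(A_\pm)\le\delta$.

Under the original law, the log-likelihood ratio $X_\pm=-\sum_{t\le n}\log(1\pm u\phi(\xi_t))$ has mean $(1-2a+o(1))\ell$ and variance $O(\ell)$. A change of measure and Chebyshev's inequality give
$$\mathbb P(A_\pm)\le e^{(1-a)\ell}\delta+\mathbb P\big(X_\pm>(1-a)\ell\big)\to0 .$$
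Since $\{\tau\le n\}=A_+\cup A_-$, we obtain $\mathbb E\tau\ge(1-o(1))n$. By Lemma 11, $T_G\sim2\|\Sigma\|\ell/\varepsilon^2$. Letting $a\to0$ proves the claim. ∎

### 5.8 Proof of Proposition 10

Let $n=\lceil4\mathbb E\tau\rceil$. The event $\{\tau\le n,\ |\hat\theta|\le\varepsilon\}$ has probability at least $1/2$ in the first problem and at most $\delta$ in the second. So the Kullback–Leibler divergence of the first law of $(\theta_1,\dots,\theta_n)$ from the second is at least $\ell/2-\log2\ge\ell/4$.

The transitions are Gaussian with equal variances, so this divergence equals
$$\frac12\sum_{t\le n}\mathbb E\{(1-\beta_0)\theta_{t-1}+3\beta_0\varepsilon\}^2\le\sum_{t<n}\mathbb E\theta_t^2+9\beta_0^2\varepsilon^2n .$$
In the first problem, $\mathbb E\theta_t^2\le(1-\eta_t)\mathbb E\theta_{t-1}^2+\eta_t^2$, which gives $\mathbb E\theta_t^2\le Ct^{-\alpha}$. Hence
$$\ell/4\le Cn^{1-\alpha}+9\beta_0^2\varepsilon^2n .$$
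The claim follows because $n\le5\,\mathbb E\tau$. ∎

## 6. Discussion and Future Directions

For strongly monotone problems, the polynomial dependence of ASGD on $1/\delta$ is the cost of fixing the horizon. With a stopping rule, finite variance gives the same expected sample complexity as Gaussian noise, including the constant. Robust modifications remain useful under a hard budget, since $\tau$ is concentrated but not bounded.

Theorem 2 is asymptotic in $\varepsilon$. Its threshold $\varepsilon_0$ is not explicit and may depend on the dimension, although the constants in Theorems 4 and 6 do not. A dimension-free, finite-sample version with the exact constant remains open. So do Markovian data, and losses of linear growth such as unregularized logistic regression, for which the drift inequality (8) fails.
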